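# Sharp limits on the acceleration of consensus by a periodically active layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equal-neighbor opinion dynamics on a two-layer network with reciprocal links. Layer 1 is connected, non-bipartite and always active, and layer 2 receives half of the agents' attention once every $k$ steps. Talebi showed that the per-step convergence factor $\rho_k$ generically tends to that of layer 1 as $k$ grows. We determine how much faster the dynamics can be without genericity.

Let $\mu_m$ be the $m$th largest nontrivial eigenvalue of layer 1. A single slow mode is no obstacle: one can have $\mu_1\to1$ and $\rho_k=0$ for all $k$. Two slow modes are an obstacle. If layer 2 leaves the consensus weights unchanged, then for $m\ge2$ and odd $k$,
$$1-\rho_k\le \tfrac{2m}{m-1}(1-\mu_m)+O\big((1-\mu_m)^2+1/k\big).$$
The same holds for even $k$ unless layer 1 is nearly bipartite, and the constant $2m/(m-1)$ is optimal. For an arbitrary layer 2 on $n$ agents, with $m\ge2$ fixed and $\mu_m\to1$, the speed-up $\ln(\limsup_k\rho_k)/\ln\mu_m$ is at most $(1+o(1))\log_m n$. We construct networks that attain this bound.

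## 1. Introduction

People meet some of their contacts daily and others only occasionally. Talebi [1] modeled this by a coordination game on a multiplex network whose second layer is active once every $k$ steps. For a connected first layer, he proved that the limit superior of the per-step convergence factor $\rho_k$, as $k\to\infty$, is at most the factor of layer 1 alone. He proved equality under a genericity condition on the slowest mode of layer 1.

This leaves room for improvement. Agents split their attention equally between the active layers. Hence, if layer 2 reverses the sign of a slow mode of layer 1, one activation erases that mode. A well-designed layer 2 can therefore improve the asymptotic rate however rarely it is used. We ask how large the improvement can be.

Write $1>\mu_1\ge\mu_2\ge\cdots$ for the eigenvalues of layer 1, and let $\rho_\infty=\limsup_k\rho_k$. Call layer 2 *neutral* if it does not change the consensus weights. This is the case, for instance, when both layers are regular and have degree at least two.

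Our contributions are as follows.

(i) For a neutral layer 2 and $m\ge2$, we bound $1-\rho_k$ by $\frac{2m}{m-1}(1-\mu_m)$ plus lower-order terms and $73/k$ (Theorem 1). The bound does not depend on the number of agents. For even $k$ it requires that layer 1 not be nearly bipartite.

(ii) For an arbitrary layer 2, we prove a lower bound on $\rho_\infty$ (Theorem 2). For fixed $m\ge 2$ and $\mu_m\to1$, it limits the speed-up over $\mu_m$ to $(1+o(1))\log_m n$.

(iii) We show that no such bound holds for $m=1$ (Example 1), and that the constant $2m/(m-1)$ is optimal for every $m\ge2$ (Proposition 2).

(iv) We construct networks in which layer 2 erases all slow modes exactly and attains the speed-up $(1-o(1))\log_m n$ (Theorem 3).

Section 2 reviews related work, and Section 3 sets up the model. Sections 4 and 5 prove the lower bounds on the convergence factor. Section 6 gives the matching examples, and Section 7 concludes.

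## 2. Related Work

The model is that of [1], which extends the single-layer game of Ghaderi and Srikant [3]. Shiu and Naghizadeh [2] study a merged model, and a switching model in which layer 2 acts alone when it is active. For the switching model they bound the convergence factor from above in terms of the two layers' spectra and degree ratios. For the merged model without self-loops they obtain the lower bound $1/(n-1)$ from the trace. They identify the alignment of degrees as the main determinant of speed. Our results show that, in the model of [1], alignment also caps the possible acceleration.

Changing degrees can make averaging on time-varying graphs exponentially slow [4], whereas a fixed stationary distribution restores bounds comparable to the static ones [5]. In the other direction, diffusion on a multiplex network can be faster than on either layer [6]. There, both layers act at all times. We know of no earlier lower bound on $\rho_\infty$ in terms of the slow modes of layer 1 that holds without genericity.

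The closest work in technique is by Buhai, Hua, Steurer and Vári-Kakas [7]. They show that a graph with many eigenvalues near $-1$ has many eigenvalues near $1$. The quadratic map $z\mapsto zz^\top/|z|$ in our Lemma 2 is borrowed from this line of work. We center it by putting $z$ in Lewis's $\ell_1$ position [8], in the spirit of Hersch's balancing argument [9], and this yields the sharp constant. A related comparison of even and odd spectra, for log-concave measures, is due to Barthe and Klartag [10]. These results concern a single operator, whereas we must control products of two operators that need not commute.

## 3. The multiplex network

### 3.1. The adjacency matrices

There are $n\ge2$ agents and two undirected graphs on them, with self-loops allowed. Agent $i$ has a nonempty neighbor set $\delta_{i\alpha}$ in layer $\alpha$, and it is *isolated* there if $\delta_{i\alpha}=\{i\}$. Let $[\mathcal A_\alpha]_{ij}=1/|\delta_{i\alpha}|$ for $j\in\delta_{i\alpha}$, and $0$ otherwise. We write $A=\mathcal A_1$ and $d_i=|\delta_{i1}|$.

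**Assumption 1.** Layer 1 is connected and contains an odd cycle, where a self-loop counts as an odd cycle.

This assumption is in force throughout, and it implies the assumptions of [1]. When both layers are active, the update matrix of [1] is
$$B=\tfrac12(A+Q).$$
Here row $i$ of $Q$ is row $i$ of $A$ if $i$ is isolated in layer 2, and row $i$ of $\mathcal A_2$ otherwise.

Let $\pi_i=d_i/\sum_jd_j$ and $\langle f,g\rangle=\sum_i\pi_if_ig_i$, with norm $\|\cdot\|$. For vector- or matrix-valued functions, we sum this inner product over coordinates and let matrices act coordinatewise. The matrix $A$ is self-adjoint, with eigenvalues $1=\mu_0>\mu_1\ge\dots\ge\mu_{n-1}>-1$. We set
$$\gamma_m=1-\mu_m,\qquad \nu=\max\{0,-\mu_{n-1}\},\qquad \kappa_m=\frac{2m}{m-1}\quad(m\ge2).$$

### 3.2. Agents' opinion dynamics

Opinions evolve by $\mathbf x(t)=B\mathbf x(t-1)$ if $k$ divides $t$, and by $\mathbf x(t)=A\mathbf x(t-1)$ otherwise. Let $\lambda_2(P)$ denote the second-largest eigenvalue modulus (SLEM) of a stochastic matrix $P$, and define
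$$C_k=BA^{k-1},\qquad \rho_k=\lambda_2(C_k)^{1/k},\qquad \rho_\infty=\limsup_{k\to\infty}\rho_k .$$
We use the following facts from [1].

- The matrix $C_k$ is primitive, and opinions converge to a consensus weighted by its stationary distribution $\pi_k$. The worst-case asymptotic per-step factor is exactly $\rho_k$ (Lemma 1, Proposition 1 and Theorem 1 there).
- For stochastic $P$, the SLEM is the spectral radius of $P-\mathbf 1\pi^\top$ (Lemma 2 there).
- We have $\rho_\infty\le\lambda_2(A)<1$ (Proposition 4(ii) there).

The genericity condition of [1] is that $\lambda_2(A)$ is attained by a single simple nonzero eigenvalue, whose eigenvector $v$ satisfies $\langle v,Bv\rangle\ne0$. It implies $\rho_k\to\lambda_2(A)$. We do not assume it.

**Definition 1.** Layer 2 is *neutral* if $\pi^\top B=\pi^\top$, or equivalently if $\pi_k=\pi$ for every $k$.

This is the condition of [1, Proposition 4(iv)]. It holds if no agent is isolated and the degrees in the two layers are proportional.

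**Lemma 1.** If layer 2 is neutral, then $Q$ and $B$ are self-adjoint.

*Proof.* We have $\pi^\top Q=\pi^\top$. Let $K$ be a component of layer 2 with at least two agents. No $Q$-transition leaves $K$. Since $\pi>0$ is stationary, none enters $K$ either. Thus $Q$ is block diagonal, with one block for each such $K$ and one for the isolated agents. On $K$, the vector $\pi$ is stationary for the irreducible reversible chain $\mathcal A_2|_K$, so detailed balance holds. On the isolated agents, $Q$ agrees with $A$. ∎

## 4. Convergence Rate with a Neutral Second Layer

Let $\mathcal H=\{f:\langle f,\mathbf 1\rangle=0\}$. For $r>0$, let $\mathcal H_r\subseteq\mathcal H$ be spanned by the eigenvectors of $A$ in $\mathcal H$ with eigenvalue at least $r$.

To erase slow modes, layer 2 must nearly reverse their signs. The first lemma builds from such modes a function that is insensitive to this reversal. That function is then slow in both layers.

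**Lemma 2.** Let $W\subseteq\mathcal H$ have dimension $m\ge2$. There are an $\mathbb R^m$-valued function $z$ with coordinates in $W$ and an $\mathbb R^{m\times m}$-valued function $F$ with coordinates in $\mathcal H$, both of norm one, with the following property. For every stochastic $P$ with $\pi^\top P=\pi^\top$,
$$\langle F,PF\rangle\ge\frac{m\langle z,Pz\rangle^2-1}{m-1}.\tag{1}$$
In particular,
$$\langle F,(I-P)F\rangle\le\kappa_m\big(1-|\langle z,Pz\rangle|\big).\tag{2}$$

*Proof.* Let the coordinates of $z^0$ form a basis of $W$, and let $|\cdot|$ denote Euclidean length. The map $M\mapsto\sum_i\pi_i|Mz^0_i|$ is a norm on $m\times m$ matrices. It therefore attains its minimum on $\{\det M=1\}$. Let $z$ be $Mz^0$ for a minimizer $M$, rescaled so that $\|z\|=1$.

For traceless $X$, the function $\sum_i\pi_i|e^{tX}z_i|$ has derivative zero at $t=0$. Hence
$$\sum_{i:\,z_i\ne0}\pi_i\,\frac{z_i^\top Xz_i}{|z_i|}=0 .$$
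It follows that $\sum_i\pi_iz_iz_i^\top/|z_i|$ is a multiple of $I$. Define
$$F_i=\sqrt{\tfrac m{m-1}}\Big(\frac{z_iz_i^\top}{|z_i|}-\frac{|z_i|}{m}I\Big),$$
with $F_i=0$ if $z_i=0$. The matrix $\sum_i\pi_iF_i$ is a traceless multiple of $I$, so it vanishes.

Let $c_{ij}$ be the cosine of the angle between $z_i$ and $z_j$, taken to be $0$ if either vanishes. Then
$$\operatorname{tr}(F_iF_j)=\tfrac m{m-1}|z_i||z_j|\big(c_{ij}^2-\tfrac1m\big),$$
and in particular $\|F\|=1$.

Let $\mathbb E$ denote expectation over pairs $(i,j)$ with law $\pi_iP_{ij}$, and put $t=\langle z,Pz\rangle=\mathbb E\,|z_i||z_j|c_{ij}$. Both marginals are $\pi$, so $\mathbb E\,|z_i||z_j|\le1$. Using $c^2\ge2tc-t^2$, we obtain
$$\mathbb E\,|z_i||z_j|\big(c_{ij}^2-\tfrac1m\big)\ge2t^2-\big(t^2+\tfrac1m\big)\mathbb E\,|z_i||z_j|\ge t^2-\tfrac1m .$$
This proves (1). Inequality (2) follows from $1-t^2\le2(1-|t|)$. ∎

For example, suppose that a reversible chain has $m\ge2$ eigenvalues at most $-t<0$. By (1), its spectral gap is at most $(1-t^2)/(1-m^{-1})$. The bound that follows from [7, Theorem 1.7] is $(1-t^2)/(1-m^{-1/2})$.

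The next lemma shows that fast convergence forces $B$ to be small on every slow subspace. Put
$$\bar\rho_k=\begin{cases}\rho_k,&k\text{ odd},\\ \max\{\rho_k,\sqrt\nu\},&k\text{ even}.\end{cases}$$

**Lemma 3.** Let layer 2 be neutral, let $s=k-1\ge1$, and let $\bar\rho_k<\rho\le r\le1$. Then $\langle u,Bu\rangle\le3(\rho/r)^s\|u\|^2$ for all $u\in\mathcal H_r$.

*Proof.* We work on $\mathcal H$, which is invariant under $A$ and $B$. By Lemma 1, $B$ is self-adjoint, and its norm is at most one. Let $\mathcal N$ be the negative spectral subspace of $A^s$; it is zero if $k$ is odd. Let $J$ be $-I$ on $\mathcal N$ and $I$ on $\mathcal N^\perp$. Put $R=|A|^{s/2}$ and $T=RBR$.

Since $A^s=RJR$, the operator $TJ$ has the same eigenvalues as $BA^s$. Their moduli are at most $\rho_k^k\le\rho^s$. Hence the self-adjoint operator $\zeta J-T=(\zeta I-TJ)J$ is invertible for all $\zeta\ge2\rho^s$. For large $\zeta$ it has exactly $\dim\mathcal N$ negative eigenvalues. By continuity, the same is true at $\zeta=2\rho^s$, which we now fix.

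Let $u\in\mathcal H_r$ be a unit vector. Write $u=Ru'$ with $u'\in\mathcal H_r$, so that $\|u'\|^2\le r^{-s}$. The space $\mathbb Ru'\oplus\mathcal N$ has dimension $\dim\mathcal N+1$. It therefore contains a vector $tu'+y$, with $y\in\mathcal N$, on which the quadratic form of $\zeta J-T$ is positive. With $y'=Ry$, this gives
$$t^2\langle u,Bu\rangle<\zeta t^2r^{-s}-\zeta\|y\|^2+2|t|\,\|y'\|+\|y'\|^2 .$$
Either $y=0$, or $k$ is even and $\nu\le\rho^2$. In both cases $\|y'\|^2\le\rho^{2s}\|y\|^2$, so $\zeta\|y\|^2\ge(1+\rho^{-s})\|y'\|^2$. Therefore
$$t^2\langle u,Bu\rangle<\zeta t^2r^{-s}+2|t|\,\|y'\|-\rho^{-s}\|y'\|^2\le t^2\big(2\rho^sr^{-s}+\rho^s\big).$$
The strict inequality forces $t\neq0$, and the claim follows. ∎

**Theorem 1.** Let Assumption 1 hold and let layer 2 be neutral. Let $2\le m\le n-1$ and $g=\kappa_m\gamma_m$. For every $k\ge1$,
$$1-\bar\rho_k\le g+22g^2+\frac{73}{k}.\tag{3}$$
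In particular, with no condition on $\nu$,
$$1-\rho_\infty\le g+22g^2 .$$

*Proof.* We may assume $k>73$ and $g<1$. Write $s=k-1$ and $\kappa=\kappa_m\in(2,4]$. Fix $\rho\in(\bar\rho_k,1)$ and put $x=1-\rho$. It suffices to bound $x$ by the right side of (3), so we may assume $x>g$.

*Step 1 (a function that is slow in both layers).* We have $\mu_m-\rho=x-\gamma_m>x(1-1/\kappa)$. Hence
$$\beta:=3(\rho/\mu_m)^s\le3e^{-sx(1-1/\kappa)} .$$
Since $xe^{-ax}\le1/(ea)$ for $a>0$, it follows that
$$2\kappa\beta x\le\frac{6\kappa^2}{e(\kappa-1)s}\le\frac{12}s.\tag{4}$$

Apply Lemma 2 to the span of orthonormal eigenvectors for $\mu_1,\dots,\mu_m$. Then $\langle z,Az\rangle\ge\mu_m$, and $\langle z,Bz\rangle\le\beta$ by Lemma 3. Thus $1+\langle z,Qz\rangle\le\gamma_m+2\beta$. By (2),
$$\langle F,(I-A)F\rangle\le g,\qquad Y:=\langle F,(I-Q)F\rangle\le g+2\kappa\beta.\tag{5}$$

*Step 2 (the spectral distribution of $F$).* For $r\in(0,1]$, let $G$ be the coordinatewise projection of $F$ onto $\mathcal H_r$. Put $p(r)=\|G\|^2=\langle G,F\rangle$.

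Now let $r\ge\rho$. Since $I+Q=(I-A)+2B$, Lemma 3 gives
$$\langle G,(I+Q)G\rangle\le p(r)X,\qquad X:=1-r+6(\rho/r)^s .$$
The operators $I\pm Q$ are positive semidefinite, with norm at most two. Applying the Cauchy–Schwarz inequality to each of their forms, we get
$$p(r)=\tfrac12\langle G,(I+Q)F\rangle+\tfrac12\langle G,(I-Q)F\rangle\le\sqrt{p(r)}\Big(\sqrt{X/2}+\sqrt{Y/2}\Big).$$
Hence $p(r)\le X+Y$, and so
$$p(r)\le1-r+6(\rho/r)^s+g+2\kappa\beta\qquad(\rho\le r\le1).\tag{6}$$

*Step 3 (integration).* The coordinates of $F$ lie in $\mathcal H$, so the spectral theorem gives $\langle F,AF\rangle\le\int_0^1p(r)\,dr$. We use $p\le1$ below $\rho$ and (6) above $\rho$. Note that
$$\int_\rho^1(\rho/r)^s\,dr\le\int_\rho^1\rho^sr^{-s-1}\,dr\le\frac1s .$$
Together with (4) and (5), this yields
$$1-g\le1-x+\frac{x^2}2+gx+\frac{18}s .$$
Put $y=x-g\in(0,1)$. Using $2gy\le y^2/4+4g^2$ and $y^2\le y$, we find
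$$y\le\frac{y^2}2+2gy+\frac32g^2+\frac{18}s\le\frac34y+\frac{11}2g^2+\frac{18}s .$$
Thus $y\le22g^2+72/s\le22g^2+73/k$, which proves (3). Letting $k\to\infty$ through odd values proves the last claim. ∎

For even $k$, inequality (3) bounds $1-\rho_k$ itself whenever $1-\sqrt\nu$ exceeds its right side. This is the precise meaning of "not nearly bipartite".

Theorem 1 is asymptotically sharp when $k\gamma_m\to\infty$ and $\gamma_m\to0$ (Section 6.1). The same constant governs the opposite regime $k\gamma_m\to0$, where it limits the contraction per activation.

**Proposition 1.** Let layer 2 be neutral, let $m\ge2$ with $\mu_m\ge0$, and let $k$ be odd. Then $\lambda_2(C_k)\ge1/\kappa_m-k\gamma_m$.

*Proof.* The matrices $P_1=A^k$ and $P_2=A^{(k-1)/2}QA^{(k-1)/2}$ are stochastic and self-adjoint. Their average has the same eigenvalues as $C_k$. Take $z$ and $F$ as in Step 1 above, and put
$$a=\langle z,P_1z\rangle\ge1-k\gamma_m,\qquad q=\langle z,P_2z\rangle,\qquad \Lambda=\lambda_2(C_k).$$
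Testing the average on $z$ gives $2\Lambda\ge a+q$. Testing it on $F$ and using (1) gives $2(m-1)\Lambda\ge ma^2+mq^2-2$.

Add twice the first inequality to the second. Since $mq^2+2q\ge-1/m$ and $ma^2+2a\ge m+2-2(m+1)(1-a)$, we obtain
$$2(m+1)\Lambda\ge\frac{m^2-1}m-2(m+1)(1-a).$$
Dividing by $2(m+1)$ proves the claim. ∎

## 5. Convergence Rate with an Arbitrary Second Layer

Without neutrality, $B$ need not be self-adjoint. What remains is the entrywise inequality $B\ge A/2$. We use the norm $\|f\|_d=(\sum_id_if_i^2)^{1/2}$, which is a multiple of $\|f\|$ and satisfies
$$\|f\|_\infty\le\|f\|_d\le n\|f\|_\infty.\tag{7}$$

**Theorem 2.** Let Assumption 1 hold and let layer 2 be arbitrary. For every even $k\ge4$,
$$\rho_\infty^{\,k-2}\ge\frac{\operatorname{tr}A^k-2}{2n}.\tag{8}$$
Consequently, suppose that $m\ge2$ and $\mu_m\ge\lambda>0$, and put $\tau=\ln m/\ln(1/\lambda)$. Then for every $\theta\in(0,1)$ with $\theta\tau>4$,
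$$\rho_\infty\ge\Big(\frac{m^{1-\theta}-1}{2n}\Big)^{1/(\theta\tau-4)}.\tag{9}$$
In particular, $\rho_\infty\ge\big((1-\lambda)/2n\big)^{1/(\tau-5)}$ if $\tau>5$.

*Proof.* Let $\Pi_t$ be the spectral projection of $A$ at $t$, which is zero if $t$ is not an eigenvalue. For even $k$,
$$\operatorname{tr}C_k=1+\sum_{0<r<1}a_rr^{k-1},\qquad a_r=\operatorname{tr}\big(B(\Pi_r-\Pi_{-r})\big).$$
The sum is finite, and its coefficients do not depend on $k$.

Suppose that $a_r\ne0$ for some $r>\rho_\infty$. For the largest such $r$, we have $|\operatorname{tr}C_k-1|^{1/k}\to r$ along even $k$. This contradicts $|\operatorname{tr}C_k-1|\le n\rho_k^k$. Hence all these coefficients vanish.

Let $\Pi=\sum_{|t|\le\rho_\infty}\Pi_t$. For *every* even $k\ge4$, we now have
$$\operatorname{tr}C_k-1=\operatorname{tr}(BA^{k-1}\Pi)=\sum_i[BA^{k-2}\Pi A\mathbf e_i]_i\le\rho_\infty^{\,k-2}\sum_i\|A\mathbf e_i\|_d .$$
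The last step uses (7) and the fact that $B$ is stochastic. Moreover,
$$\sum_i\|A\mathbf e_i\|_d^2=\sum_i\sum_{j\in\delta_{i1}}\frac1{d_j}=n ,$$
so $\sum_i\|A\mathbf e_i\|_d\le n$ by Cauchy–Schwarz. On the other hand, $C_k\ge A^k/2$ entrywise, so $\operatorname{tr}C_k\ge\frac12\operatorname{tr}A^k$. This proves (8).

For (9), take the even integer $k\in(\theta\tau-2,\theta\tau]$, which is at least $4$. Then $\operatorname{tr}A^k\ge1+m\lambda^k\ge1+m^{1-\theta}$. The base in (9) is less than one and $k-2>\theta\tau-4$, so (9) follows from (8). For the last claim, take $\theta=1-1/\tau$, so that $m^{1-\theta}-1=1/\lambda-1\ge1-\lambda$. ∎

## 6. Extremal networks

All networks below are instances of the model of Section 3, with unweighted reciprocal links. We begin with two elementary ones.

**Example 1 (one slow mode can be erased completely).** Let $n\ge4$ be even. In layer 1, take two cliques of size $n/2$ with all self-loops. Choose one agent in each clique, and replace their two loops by a link between them. Let layer 2 consist of all links and loops absent from layer 1.

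Both layers are $n/2$-regular, so layer 2 is neutral and $B=\mathbf 1\mathbf 1^\top/n$. Hence $\rho_k=0$ for every $k$. Yet the Rayleigh quotient of the $\pm1$ indicator of the cliques gives $\gamma_1\le8/n^2$. Thus no bound in terms of $\mu_1$ alone is possible.

**Example 2 (the ring).** Let $n\ge8$ be even. In layer 1, link $i\in\mathbb Z_n$ to $i-1$, $i$ and $i+1$. In layer 2, link it to the antipodes of these three agents.

Then $C_k$ vanishes on the odd Fourier modes and equals $A^k$ on the even ones. Hence, for every $k$,
$$1-\rho_k=\tfrac23\big(1-\cos\tfrac{4\pi}n\big)=2\big(1+\cos\tfrac{2\pi}n\big)\gamma_2 .$$
The factor tends to $\kappa_2=4$.

The remaining constructions use a standard fact about random Cayley graphs.

**Lemma 4.** For integers $N\ge2$ and $0\le d\le N$, there is a set $S\subseteq\mathbb Z_N$ of size $d$ such that the matrix $[\mathbb 1_S(u+u')]_{u,u'}$ has Euclidean operator norm at most $3\sqrt{N\ln(2N)}$ on vectors with sum zero.

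*Proof.* This norm is the largest modulus of the sum of a nontrivial character over $S$. Choose $S$ uniformly at random. Hoeffding's inequality for sampling without replacement [11] states that a sum of $d$ samples from a mean-zero population in $[-1,1]$ exceeds $t$ in modulus with probability at most $2e^{-t^2/(2d)}$. Take $t=2\sqrt{N\ln(2N)}$, and apply this to the real and imaginary parts of each nontrivial character. The total failure probability is at most $1/N$. ∎

### 6.1. Neutral second layers

**Lemma 5.** Let $w_1,w_2$ be symmetric non-negative rational matrices on a finite set $X$, with the same positive row sums. Let $P_1,P_2$ be their row normalizations, with $P_1$ primitive, and let $0<\eta<1$. There is a network that satisfies Assumption 1, has a neutral layer 2, and has the following spectra.

1. The eigenvalues of $A$ are those of $P_1$, together with others of modulus at most $\eta$.
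2. For every $k$, the eigenvalues of $C_k$ are those of $\frac12(P_1+P_2)P_1^{k-1}$, together with others of modulus at most $\eta^k$.

*Proof.* Scale both matrices by a common rational factor so that all entries are at most one. Let $N$ be a large multiple of their denominators. The agents are the elements of $X\times\mathbb Z_N$. In layer $\alpha$, link $(x,u)$ and $(y,u')$ if $u+u'\in S^\alpha_{xy}$. Here $S^\alpha_{xy}=S^\alpha_{yx}$ is a set of size $Nw_\alpha(x,y)$ given by Lemma 4. Each agent has the same degree in both layers, and this degree is at least two for large $N$. So layer 2 is neutral.

On functions of $x$ alone, $\mathcal A_\alpha$ acts as $P_\alpha$. The complementary space of functions with sum zero on each fiber $\{x\}\times\mathbb Z_N$ is also invariant. In the norm $\max_x|f(x,\cdot)|$, both $\mathcal A_1$ and $\mathcal A_2$ have norm $O(\sqrt{\ln N/N})\le\eta$ on this space. This gives both spectral claims. Finally, $1$ is a simple eigenvalue of $A$ and $-1$ is not an eigenvalue, so Assumption 1 holds. ∎

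**Proposition 2.** Let $m\ge2$ and $\varepsilon>0$. For each of the following statements, there is a network with a neutral layer 2 and $\gamma_m<\varepsilon$ that satisfies it.

1. $1-\rho_k\ge(\kappa_m-\varepsilon)\gamma_m$ for every $k\ge1$.
2. $\lambda_2(C_k)<1/\kappa_m$ for every $k\ge1$.

Thus the constant $\kappa_m$ is optimal in both Theorem 1 and Proposition 1.

*Proof.* (1) Fix a large integer $L$. On the unit sphere of $\mathbb R^m$ with its uniform measure, consider the Markov operator with kernel proportional to $(1+x\cdot y)^L$. By the Funk–Hecke formula, it acts by a scalar $\ell_j$ on spherical harmonics of degree $j$; see [12]. Rodrigues' formula and $j$ integrations by parts reduce this scalar to a beta integral, and give
$$\ell_j=\prod_{i=0}^{j-1}\frac{L-i}{L+m-1+i}.$$
These numbers decrease, and they vanish for $j>L$. Harmonics of degree $j$ have parity $(-1)^j$, and those of degree one form a space of dimension $m$. As $L\to\infty$, we have $\ell_1\to1$ and
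$$\frac{1-\ell_2}{1-\ell_1}=\frac{m(2L+m-1)}{(m-1)(L+m)}\longrightarrow\kappa_m .$$

By Carathéodory's theorem and symmetrization, there is a finite subset $X=-X$ of the sphere, with positive weights $p_x=p_{-x}$, that integrates all polynomials of degree at most $2L$ exactly. Put $w_1(x,y)=p_xp_y(1+x\cdot y)^L$.

The range of its row normalization $P_1$ consists of restrictions of polynomials of degree at most $L$. On these polynomials, restriction to $X$ preserves the $L^2$ norm, and $P_1$ agrees with the spherical operator. So the nonzero eigenvalues of $P_1$ are $\ell_0,\dots,\ell_L$, with the same multiplicities and parities.

Perturb $w_1$ slightly to a positive rational symmetric matrix that still satisfies $w_1(-x,-y)=w_1(x,y)$. The $m$th nontrivial eigenvalue of $P_1$ remains arbitrarily close to $\ell_1$. The SLEM $\ell$ of $P_1$ on even functions remains arbitrarily close to $\ell_2$.

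Set $w_2(x,y)=w_1(x,-y)$. This matrix is symmetric and has the same row sums as $w_1$. The matrix $\frac12(P_1+P_2)P_1^{k-1}$ vanishes on odd functions and equals $P_1^k$ on even ones. Lemma 5 with $\eta<\ell$ gives a network with $\rho_k=\ell$ for every $k$, and with $\mu_m$ arbitrarily close to $\ell_1$. This proves (1).

(2) On $m+1$ points, take
$$w_1=LI+\mathbf 1\mathbf 1^\top,\qquad w_2=\tfrac{L+m+1}{m}(\mathbf 1\mathbf 1^\top-I),$$
with $L$ large. On vectors with sum zero, $P_1$ acts as $\lambda=L/(L+m+1)$ and $P_2$ acts as $-1/m$. Lemma 5 with $\eta<1/4$ gives $\mu_m=\lambda$ and
$$\lambda_2(C_k)\le\max\big\{\tfrac12(\lambda-\tfrac1m)\lambda^{k-1},\ \eta^k\big\}<1/\kappa_m .\qquad∎$$

### 6.2. Arbitrary second layers

We now match Theorem 2. Layer 1 will consist of $m+1$ large communities, with a hierarchy of ever smaller groups attached. Each slow mode grows geometrically up the hierarchy. The few agents at the top have negligible weight in layer 1, but in layer 2 they are strong enough to reverse all slow modes at once.

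**Theorem 3.** Let $m\ge2$, let $\lambda\in(1/m,1)$ be rational, and put $\tau=\ln m/\ln(1/\lambda)$. There is a constant $K=K(m,\lambda)$ such that, for infinitely many $n$, some $n$-agent network satisfying Assumption 1 has
$$\lambda_2(A)=\mu_1=\dots=\mu_m=\lambda$$
and
$$\lambda_2(C_k)\le n\big(Kn^{-1/(\tau+2)}\big)^{k-1}\qquad\text{for every }k\ge1 .$$
In particular, $\rho_\infty\le Kn^{-1/(\tau+2)}$.

*Proof.* Let $h=\lfloor\tau\rfloor+1\ge2$ and $t_j=\lambda^{-j}/m$. Then $t_1<1$ and $t_{h-1}\le1<t_h$. In particular, $0<\lambda t_j\le1$ for $1\le j\le h$. The $t_j$ are rational, so there are positive integers $e_1,\dots,e_h$ with
$$\sum_{j=1}^he_j(t_j^2-1)=0.\tag{10}$$

*Step 1 (agents and joins).* Let $D$ be a fixed positive integer, chosen below, and let $b$ be a large integer. Put
$$N_0=Db^{h+1},\qquad N_j=Db^{h-j}\quad(1\le j\le h).$$
The agents are the triples $(j,a,u)$, with *level* $0\le j\le h$, *label* $1\le a\le m+1$ and $u\in\mathbb Z_{N_j}$. For $\xi\in\mathbb R^{m+1}$ with sum zero, define
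$$v_\xi(j,a,u)=f_j\xi_a,\qquad f_0=1,\qquad f_j=-t_j\quad(j\ge1).$$
These functions form an $m$-dimensional space $W$.

Let $j\le j'$, $d\le N_{j'}$ and $\theta\in[-1/m,1]$. To *join* levels $j$ and $j'$ with degree $d$ and correlation $\theta$, choose sets $S^{=},S^{\ne}\subseteq\mathbb Z_{N_{j'}}$ with
$$|S^=|=\frac{d(1+m\theta)}{m+1},\qquad |S^{\ne}|=\frac{d(1-\theta)}{m+1}.\tag{11}$$
Link $(j,a,u)$ and $(j',a',u')$ if $u+u'\bmod N_{j'}$ lies in $S^=$ when $a=a'$, or in $S^{\ne}$ when $a\ne a'$.

Each agent of level $j$ receives $d$ neighbors, and each agent of level $j'$ receives $dN_j/N_{j'}$. On either side, the average of $\xi_{a'}$ over these neighbors of an agent with label $a$ is $\theta\xi_a$.

We use the following joins.

| Layer | Levels | Degree | Correlation |
|---|---|---|---|
| 1 | $0,\ 0$ | $N_0$ | $\theta_0=\lambda+\big(\lambda-\frac1{m^2\lambda}\big)\frac{N_1}{N_0}$ |
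| 1 | $0,\ 1$ | $N_1$ | $-1/m$ |
| 1 | $j,\ j+1$ for $1\le j<h$ | $N_{j+1}$ | $1$ |
| 1 | $j,\ j$ for $1\le j<h$ | $(\lambda^{-2}-1)N_{j+1}$ | $0$ |
| 2 | $0,\ j$ for $1\le j\le h$ | $e_j$ | $\lambda t_j$ |

First multiply the $e_j$ by a common integer so that the sizes (11) are integers in layer 2. In layer 1, these sizes are linear combinations of the $N_j$ with fixed rational coefficients. So we can choose $D\ge\max_je_j$ to make them integers for every $b$. For large $b$, all degrees and correlations lie in the permitted ranges.

For the first join we use sets given by Lemma 4, and for the others we use arbitrary sets. No agent is isolated in either layer, so $B=(A+\mathcal A_2)/2$.

*Step 2 ($Av_\xi=\lambda v_\xi$).* An agent of level $0$ with label $a$ has $N_0+N_1$ neighbors in layer 1. The sum of $v_\xi$ over them is
$$\Big(N_0\theta_0+\frac{N_1}{m^2\lambda}\Big)\xi_a=\lambda(N_0+N_1)\xi_a .$$

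An agent of level $j\ge1$ has $N_{j-1}$ neighbors in level $j-1$. Their average is $-\xi_a/m$ if $j=1$, and $f_{j-1}\xi_a$ if $j\ge2$. In both cases it equals $\lambda f_j\xi_a$.

If $j<h$, the agent also has $N_{j+1}$ neighbors with average $f_j\xi_a/\lambda$, and $(\lambda^{-2}-1)N_{j+1}$ neighbors with average $0$. Together these two groups again have average $\lambda f_j\xi_a$.

*Step 3 ($\mathcal A_2v_\xi=-\lambda v_\xi$).* At level $j\ge1$, the average over neighbors in layer 2 is $\lambda t_j\xi_a=-\lambda f_j\xi_a$. At level $0$, by (10), it is
$$-\lambda\,\frac{\sum_je_jt_j^2}{\sum_je_j}\,\xi_a=-\lambda\xi_a .$$
Together with Step 2, this shows that $B$ vanishes on $W$.

*Step 4 (layer 1 has no other slow mode).* Implied constants now depend only on $m$ and $\lambda$. The matrix $A$ is similar to the symmetric matrix $\tilde A$ with entry $(d_id_{i'})^{-1/2}$ on each link $ii'$. Partition $\tilde A$ into blocks by levels.

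Degrees depend only on the level, and every join is biregular. Hence block $(j,j')$ has norm $\sqrt{p_{jj'}p_{j'j}}$, where $p_{jj'}$ is the fraction of the neighbors of a level-$j$ agent that lie in level $j'$. The table gives
$$p_{j,j+1}\le b^{-2}\quad(0\le j<h),\qquad p_{jj}=O(b^{-2})\quad(j\ge1).$$
So every block other than $(0,0)$ has norm $O(1/b)$.

By Lemma 4, block $(0,0)$ differs in norm by $O(\sqrt{\ln N_0/N_0})$ from a matrix whose entries depend only on the two labels. This error is $O(1/b)$, since $N_0\ge b^3$. Thus $\tilde A$ is within $K'/b$ of a symmetric matrix of rank at most $m+1$, for a constant $K'$.

By Weyl's inequality, at most $m+1$ eigenvalues of $A$ exceed $K'/b$ in modulus. For large $b$, Step 2 identifies them: they are $1$ and $m$ copies of $\lambda$. In particular, Assumption 1 holds and $\lambda_2(A)=\lambda$.

*Step 5 (the rate).* Let $\Pi$ be the orthogonal projection onto the complement of $\mathbb R\mathbf 1\oplus W$. Since $B\mathbf 1=\mathbf 1$ and $B$ vanishes on $W$, we have
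$$C_k-\mathbf 1\pi^\top=BA^{k-1}\Pi .$$
By (7) and Step 4, the maximum row sum norm of this matrix is at most $n(K'/b)^{k-1}$. This also bounds its spectral radius, which is $\lambda_2(C_k)$. Finally, $n=O(b^{h+1})$ and $h+1\le\tau+2$, so $1/b=O(n^{-1/(\tau+2)})$. ∎

For fixed $m$ and rational $\lambda$ with $\tau>5$, Theorems 2 and 3 place the optimal polynomial decay exponent of $\rho_\infty$ between $1/(\tau+2)$ and $1/(\tau-5)$. As $\lambda\to1$, the two bounds are asymptotically equal.

**Corollary 1.** Fix $m\ge2$, and define the speed-up $\Sigma_m=\ln\rho_\infty/\ln\mu_m$. Consider sequences of networks that satisfy Assumption 1 and have $\mu_m\to1$.

1. If layer 2 is neutral, then $\limsup\Sigma_m\le2m/(m-1)$.
2. In general, $\limsup\Sigma_m/\log_mn\le1$.

In each case, some sequence attains equality.

*Proof.* Part 1 and its sharpness follow from Theorem 1 and Proposition 2(1).

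For part 2, note that $\mu_m\to1$ forces $n\to\infty$, because there are finitely many networks of each size. Apply (9) with $\lambda=\mu_m$ and $\theta$ fixed. This gives
$$\Sigma_m\le\frac{\tau}{\theta\tau-4}\log_m\frac{2n}{m^{1-\theta}-1}=\big(\theta^{-1}+o(1)\big)\log_mn ,$$
and we let $\theta\uparrow1$.

The networks of Theorem 3 have $\Sigma_m\ge\frac{\tau}{\tau+2}\log_mn-O_{m,\lambda}(1)$. Letting $\lambda\to1$, with $n$ sufficiently large for each $\lambda$, gives equality. ∎

## 7. Conclusions

The genericity condition in [1] cannot be dropped, and we have determined the optimal leading-order bounds that replace it. A periodically active layer can erase one slow mode completely. Against $m\ge2$ slow modes, its largest asymptotic speed-up is the factor $2m/(m-1)$ if it preserves the consensus weights, and $\log_mn$ if it need not. A speed-up over the $m$th mode that grows with the network therefore requires a second layer that changes whose opinions count.

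The extremal networks rely on exact cancellation, and our results concern asymptotic rates rather than the time to reach a fixed accuracy. Two questions remain open. We do not know whether (3) holds for $\rho_k$ itself when $k$ is even and layer 1 is nearly bipartite. Also, Theorem 2 bounds only $\rho_\infty$, and a comparable bound for each individual period would be of interest.
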